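# From Distance to Learnability: Equilateral Sets, Kernels and Landmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for structured inputs see the data only through pairwise dissimilarities, and their known finite-sample guarantees are sufficient conditions. We give a necessary and sufficient one, for bounded symmetric dissimilarities observed to finite precision and for arbitrary data distributions. A family of targets is learnable from distances exactly when its members cannot split arbitrarily large, nearly equilateral sets into two halves with clearly different values. Whenever any algorithm succeeds, so does ridge regression with an explicit positive definite kernel, possibly with exponentially more samples. For noise-free binary labels and distances taking $q$ values, the optimal worst-case error is a $q$-color Ramsey number divided by the sample size, up to constants. We then determine when synthetic landmarks, as used in D2KE, express targets that cannot be learned from distances between data points. For sequences compared coordinate by coordinate, this happens exactly when the ground dissimilarity is not of negative type.

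## 1 Introduction

Strings, time series and point sets often come with a good dissimilarity and no good vector representation. A learner then works with a matrix of pairwise values. It may use nearest neighbors, substitute the distances into a kernel, or treat distances to a representative set of data points as features [2, 3, 4]. Wu et al. [1] proposed D2KE, whose features $e^{-\gamma d(x,\omega)}$ measure the distance to random objects $\omega$, which we call *landmarks*. They left the approximation error of their kernel as a hypothesis. They also observed that synthetic landmarks often beat landmarks drawn from the data, and deferred the theory of this effect.

Both points lead to a prior question: what can be learned from distances at all? One line of work assumes a Lipschitz target and small covering numbers [1, 5, 6]. Another assumes that the similarity is "good", meaning that weighted averages of similarities, or of distance comparisons, predict the label [7, 8]. These conditions are sufficient. Universal consistency is possible in every separable metric space [9], but without a uniform sample bound. Ashlagi et al. [10] study classes built from distance functions when the learner receives the points themselves. We know of no earlier characterization for a learner that receives only distances.

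There is one evident obstruction. If many points are all at the same distance from each other, a new one looks the same whatever its label. We prove that, for bounded symmetric dissimilarities at finite precision, this is the only obstruction to distribution-free learning (Theorem 1). When it is absent, an explicit kernel built from data landmarks has small approximation error (Theorem 2). For finitely many distance values and noise-free binary labels, we find the optimal worst-case rate (Theorem 3). Finally, synthetic landmarks can do what no distance-matrix method can exactly when they split large, nearly equilateral sets (Theorem 4). For coordinatewise dissimilarities this gives a dichotomy governed by negative type (Theorem 5).

The proofs are elementary, and several ingredients are classical. We use the search tree of Burkhard and Keller [11], whose branches are the sequences in the usual proof of Ramsey's theorem [12]. Bounded splitting of indiscernible sets is a familiar notion in model theory [13]. The link between negative type and equality of mean distances appears in Lyons [14]. The main new step is Lemma 1, which exchanges the test point with a landmark and thereby turns a combinatorial mistake bound into an approximation bound.

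## 2 Problem Setup

A *problem* is a triple $(\mathcal X,d,f)$ with a target $f:\mathcal X\to[0,1]$. The samples $(x_i,y_i)$ are i.i.d., with $x_i\sim\mu$, $y_i\in[0,1]$ and $\mathbb E[y_i\mid x_i]=f(x_i)$. All functions and singletons are assumed measurable.

**Assumption 1 (Dissimilarity).** The function $d:\mathcal X\times\mathcal X\to[0,1]$ is symmetric and $d(x,x)=0$.

We do not assume the triangle inequality. Bounded versions of Dynamic Time Warping and of the modified Hausdorff distance are therefore allowed.

### 2.1 Learning from Distances

An *$\eta$-approximation* of $d$ is a function $\tilde d$ that satisfies Assumption 1 and $|\tilde d-d|\le\eta$. A *distance-based learner* is any rule, possibly randomized, that predicts at a fresh point $x_0\sim\mu$ from the labels $y_1,\dots,y_n$ and the matrix $(\tilde d(x_i,x_j))_{0\le i,j\le n}$. Its risk is $\mathbb E(\hat f(x_0)-f(x_0))^2$.

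**Definition 1 (Learnability).** A family $\mathcal P$ of problems is *learnable from distances* if, for every $\delta>0$, there are $\eta>0$, $n$ and a distance-based learner whose risk is at most $\delta$ for every problem in $\mathcal P$, every $\mu$, every admissible label distribution and every $\eta$-approximation.

Some limit on precision is natural, since an arbitrarily small change of $d$ can encode the labels in its low-order digits. If the distances lie in a fixed finite set, the limit is harmless: for small $\eta$, rounding recovers $d$.

### 2.2 Equilateral Sets and the Split Number

A sequence of points, with repetitions allowed, is *$\eta$-equilateral* if the distances between entries in different positions all lie in one interval of length $\eta$.

**Definition 2 (Split Number).** The split number $s(f;\eta,\epsilon)$ is the supremum of the integers $h\ge0$ for which some $\eta$-equilateral sequence $u_1,\dots,u_h,v_1,\dots,v_h$ satisfies
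$$\min_i f(v_i)\ \ge\ \max_i f(u_i)+\epsilon .$$

For example, let $d$ be a metric and let $f$ be $\Lambda$-Lipschitz, as in [1]. At $\eta=\epsilon/(2\Lambda)$, all entries of such a sequence are at least $\epsilon/(2\Lambda)$ apart. The split number is then at most the covering number at radius $\epsilon/(5\Lambda)$. It can also be small when covering numbers are huge, as Theorem 5(a) shows.

**Proposition 1.** *Suppose $s(f;\eta,\epsilon)\ge h>n$, with $\eta\ge0$. Then there are a distribution $\mu$ and an $\eta$-approximation for which every distance-based learner with $n$ noise-free samples has risk at least $\epsilon^2(h-n)/(4h)$. If the target and the predictions are binary, the error probability is at least $(h-n)/(2h)$. This holds even if the learner is designed with knowledge of $\mathcal X,d,f$ and $\mu$.*

Our main result is the converse.

**Theorem 1.** *For any family $\mathcal P$ of problems satisfying Assumption 1, the following are equivalent.*

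1. *$\mathcal P$ is learnable from distances.*
2. *For every $\epsilon>0$ there is $\eta>0$ such that $\sup_{\mathcal P}s(f;\eta,\epsilon)<\infty$.*
3. *$\mathcal P$ is learnable from distances by Algorithm 1 below, with suitable parameters for each $\delta$.*

## 3 From Distance to Kernel

Fix $\eta\in(0,1]$. Round the observed distances to *colors* $c(x,z)=\lfloor\tilde d(x,z)/\eta\rfloor$. There are $q=\lfloor1/\eta\rfloor+1$ colors, and we write $[q]$ for the set of them. For an integer $T\ge1$, define
$$k(x,x')=\Big(\Pr_{z\sim\mu}\big[c(x,z)=c(x',z)\big]\Big)^T. \tag{1}$$

As in [1], this kernel comes from a random feature map. The random object is a tuple $\omega=(z_1,\dots,z_T)\sim\mu^T$ of data points. For $a\in[q]^T$, put
$$\phi_{\omega,a}(x)=\prod_{t=1}^T\mathbf 1\{c(x,z_t)=a_t\}.$$
Then $k(x,x')=\mathbb E_\omega\sum_a\phi_{\omega,a}(x)\phi_{\omega,a}(x')$. Hence $k$ is positive definite on all of $\mathcal X$, including the test points.

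> **Algorithm 1.** Random feature regression with the kernel (1)
>
> 1. Draw $RT$ unlabeled points and group them into tuples $\omega_1,\dots,\omega_R$.
> 2. Let $\hat\phi(x)$ have coordinates $R^{-1/2}\phi_{\omega_r,a}(x)$, for $r\le R$ and $a\in[q]^T$.
> 3. On $n$ further labeled samples, compute
> $$\hat v=\arg\min_v\ \frac1n\sum_{i=1}^n\big(\langle v,\hat\phi(x_i)\rangle-y_i\big)^2+n^{-1/2}\|v\|^2 .$$
> 4. Output $\hat f(x)=\langle\hat v,\hat\phi(x)\rangle$.

The vector $\hat\phi(x)$ has norm one and only $R$ nonzero coordinates.

**Relationship to the Representative-Set Method.** For $T=1$, the output is a sum of functions of individual landmark distances. Call any classifier that thresholds a sum $\sum_{r\le R}\psi_r(d(x,z_r))$ *additive*. Linear representative-set methods, distance substitution machines and the landmark classifiers of [7] are additive. They do not suffice for Theorem 1.

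**Proposition 2.** *For every $N$ there is a metric space of $6N$ points and a binary target with $s(f;1/5,1)\le3$, such that every additive classifier with $R$ landmarks from the space has error at least $(N-R)/(6N)$ under the uniform distribution.*

These problems form a learnable family that additive classifiers cannot learn with a bounded number of landmarks. Some nonlinear combination of landmarks is therefore necessary.

## 4 Analysis

**Function Approximation Error.** Consider the following random descent. Draw $x\sim\mu$ and set $C_0=\mathcal X$. At step $t$, draw a fresh landmark $z_t$ from $\mu(\cdot\mid C_{t-1})$, and set
$$a_t=c(x,z_t),\qquad C_t=\{u\in C_{t-1}:c(u,z_t)=a_t\}. \tag{2}$$
This is the path of $x$ in a tree where each node picks a landmark from its own cell and branches on the color. Write $m(C)=\mathbb E_\mu[f\mid C]$. A sequence is *monochromatic* if all pairs of different positions have the same color.

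**Lemma 1.** *Let $c$ be a symmetric coloring with $q$ colors. Suppose no monochromatic sequence contains $s+1$ entries on which $f$ is at least $\epsilon$ larger than on $s+1$ other entries. Then some function $F$ of $(z_t,a_t)_{t\le T}$, with values in $f(\mathcal X)\cup\{0\}$, satisfies*
$$\Pr\big[|f(x)-F|\ge\epsilon\big]\le\frac{q(4s+1)}T .$$
*Consequently, $\mathbb E\big(f(x)-m(C_T)\big)^2\le\epsilon^2+q(4s+1)/T$.*

The depth needed is linear in $s$, and does not depend on the size or dimension of the space.

**Estimation and Random Feature Errors.** Averaging over the descent gives a function of bounded norm for the kernel (1).

**Theorem 2.** *Let $s=s(f;3\eta,\epsilon)<\infty$ and $B^2=q^{3T^2}$. For every $\mu$ and every $\eta$-approximation, the RKHS of (1) contains a function $g$ with*
$$\|g\|_{\mathcal H}\le B,\qquad \|f-g\|^2_{L_2(\mu)}\le\epsilon^2+\frac{q(4s+2)}T .$$
*For $n\ge16$, the risk of Algorithm 1 is at most*
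$$\underbrace{\epsilon^2+\frac{q(4s+2)}T}_{\text{approximation}}\ +\ \underbrace{\frac{B^2}R}_{\text{random features}}\ +\ \underbrace{\frac{B^2+96}{\sqrt n}}_{\text{estimation}} .$$

**The Optimal Rate.** We do not claim that $B$ is optimal, but exponential dependence on the split number cannot be avoided in general.

Fix $q,h\ge2$ and a set of $q$ values in $[1/2,1]$. Let $\mathcal P_{q,h}$ consist of the problems in which distances between distinct points lie in this set, $f$ is binary, and $s(f;0,1)<h$. Every such $d$ is a metric. The Ramsey number $\mathrm{Ram}_q(2h)$ is the least $N$ such that every $q$-coloring of the pairs of an $N$-element set has a monochromatic $2h$-element subset.

**Theorem 3.** *Suppose that distances are exact and labels are noise-free.*

*(a) Let $e_n$ be the least worst-case error probability of a distance-based learner over $\mathcal P_{q,h}$ and all distributions. Then*
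$$\frac1{16}\min\Big\{1,\frac{\mathrm{Ram}_q(2h)}n\Big\}\ \le\ e_n\ \le\ \min\Big\{1,\frac{\mathrm{Ram}_q(2h)}n\Big\}.$$

*(b) For $n\ge2$, a distance-based learner with expected running time polynomial in $n,q,h$ has error at most $q^{O(qh)}(\log n)^2/n$.*

Erdős's bound $\mathrm{Ram}_2(2h)>2^h$ [12] and the product of colorings give $\mathrm{Ram}_q(2h)>2^{h\lfloor q/2\rfloor}$. The exponent in (b) is thus optimal up to a factor $O(\log q)$.

## 5 Synthetic Landmarks versus Data Landmarks

A D2KE learner is not distance-based in our sense, because it also measures distances to objects outside the sample. We now determine when this extra access matters.

Let $\mathcal S$ be a family of spaces $(\Omega,d)$ satisfying Assumption 1. Both data and landmarks lie in $\Omega$. Fix $\gamma>0$. The unit balls of the D2KE kernels, over all landmark distributions $p$, consist of the functions
$$F(x)=\int w(\omega)\,e^{-\gamma d(x,\omega)}\,dp(\omega),\qquad \|w\|_{L_2(p)}\le1. \tag{3}$$
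We call synthetic landmarks *redundant* for $\mathcal S$ if the targets $(1+F)/2$, over all spaces in $\mathcal S$ and all $F$ in (3), form a family that is learnable from distances.

**Theorem 4.** *Synthetic landmarks are redundant for $\mathcal S$ if and only if, for every $\epsilon>0$, there is $\eta>0$ with*
$$\sup_{(\Omega,d)\in\mathcal S}\ \sup_{\omega\in\Omega}\ s\big(d(\cdot,\omega);\eta,\epsilon\big)<\infty .$$
*Otherwise there is $\epsilon>0$ with the following property. For all $\eta>0$ and $n$, some space in $\mathcal S$ carries a two-class distribution whose classes are separated with gap $\epsilon$ by the distance to one landmark. On this distribution, for some $\eta$-approximation, every distance-based learner with $n$ samples has error at least $0.49$.*

In particular, redundancy does not depend on $\gamma$.

Recall that $d$ has *negative type* if $\sum_{i,j}\alpha_i\alpha_jd(x_i,x_j)\le0$ whenever $\sum_i\alpha_i=0$. Given a ground dissimilarity $\Delta$ on a set $\mathcal V$, satisfying Assumption 1, compare sequences of length $L$ by
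$$d_L(x,x')=\frac1L\sum_{j=1}^L\Delta(x_j,x'_j).$$

**Theorem 5.** *Synthetic landmarks are redundant for $\{(\mathcal V^L,d_L):L\ge1\}$ if and only if $\Delta$ has negative type. More precisely:*

*(a) They are redundant for every family of spaces of negative type. On such a space, given exact distances and $n$ exact values of a function $F$ in (3), a linear combination of the features $e^{-\gamma d(\cdot,x_i)}$ predicts $F$ with expected squared error at most $1/n$.*

*(b) If $\Delta$ is not of negative type, there are $\epsilon_0>0$ and $a\in\mathcal V$ such that, for $0<\eta\le\epsilon_0$ and $L\ge8/\eta$, the constant sequence $\omega=(a,\dots,a)$ satisfies*
$$s\big(d_L(\cdot,\omega);\eta,\epsilon_0\big)\ \ge\ \big\lfloor e^{\eta^2L/16}/3\big\rfloor .$$

In case (b), one constant landmark solves a problem on which every distance-based learner at precision $\eta$ needs $e^{\Omega(\eta^2L)}$ samples. In the last two examples below, the lower bounds hold with exact distances. We leave those distances unnormalized.

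**Minkowski Distances.** On $[0,1]$, the dissimilarity $|u-v|^r$ has negative type for $0<r\le2$ [15]. For $r>2$ it does not, as the weights $(1,-2,1)$ on $(0,\frac12,1)$ show. For normalized $r$-th powers of $\ell_r$ distances on cubes of all dimensions, synthetic landmarks are thus redundant exactly when $r\le2$.

**Hausdorff Distance.** For $b\in\{0,1\}^L$, let $x_b=\{3j+b_j:1\le j\le L\}\subset\mathbb R$. Any two of these $2^L$ sets are at Hausdorff distance exactly $1$. The distance from $x_b$ to the one-point landmark $\{0\}$ is $3L+b_L$, which reveals the label $b_L$. By Proposition 1, every distance-based learner with at most $2^{L-2}$ samples has error at least $1/4$.

**Edit Distance.** Let $L$ be even and use an alphabet of $L+2$ letters. The string $x_i$, for $1\le i\le L$, has length $L$. It repeats a private letter everywhere except at position $i$, where it has its label, $\mathtt a$ or $\mathtt b$. Half of the strings carry each label.

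An alignment of $x_i$ with $x_j$, $i\neq j$, costs at least $L$ if it matches nothing. If it matches the two labels, it costs at least $L-1+|i-j|\ge L$. So all pairwise Levenshtein distances equal $L$, and at most $L/4$ samples leave error at least $1/4$. Yet the one-letter landmark $\mathtt a$ is at distance $L-1$ from one class and $L$ from the other.

## 6 Conclusion and Future Work

For bounded symmetric dissimilarities at finite precision, distribution-free learnability is decided by whether the targets split large, nearly equilateral sets. The kernel (1) loses no learnable family. Synthetic landmarks go beyond the distance matrix precisely when they split such sets themselves.

Our statements concern worst-case distributions, and we have not tested whether this mechanism accounts for the experiments in [1]. It remains open whether a kernel method can match the dependence on the split number in Theorem 3. A distribution-dependent version of the split number would also be useful.

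## Appendix A Proofs

We use the following observation twice.

**Fact.** Suppose a list of at least $2s+2$ real numbers does not contain $s+1$ entries that exceed $s+1$ other entries by at least $\epsilon$. Then the interval from its $(s+1)$-th smallest to its $(s+1)$-th largest entry has length less than $\epsilon$. At most $2s$ entries lie outside this interval.

### A.1 Proof of Proposition 1

Take a sequence as in Definition 2. If its $2h$ entries are distinct points, let $r=d(u_1,v_1)$. Otherwise all distances between entries are at most $\eta$, and we let $r=0$. Set $\tilde d=r$ between entries in different positions, and $\tilde d=d$ elsewhere. This is an $\eta$-approximation.

Draw each sample by choosing one of the $2h$ positions uniformly. Condition on the training positions and on the learner's randomness. At least $h-n$ positions of each half are unused. For all unused test positions the learner receives the same input, so it makes the same prediction $\hat y$.

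Form $h-n$ disjoint pairs $(u,v)$ of unused positions, one from each half. Each pair satisfies
$$(\hat y-f(u))^2+(\hat y-f(v))^2\ge\epsilon^2/2 .$$
In the binary case, each pair contains an error. Every position has probability $1/(2h)$, which gives both bounds. ∎

### A.2 Proof of Lemma 1

Let $\mathcal G_t$ be generated by $(z_j,a_j)_{j\le t}$. By induction, the conditional law of $x$ given $\mathcal G_t$ is $\mu(\cdot\mid C_t)$, and $\mu(C_t)>0$ almost surely.

For a color $a$, let $M_{t-1}(a)$ be the lower median of the list $(f(z_j):j<t,\ a_j=a)$. Set $M_{t-1}(a)=0$ if the list is empty. This quantity is $\mathcal G_{t-1}$-measurable.

*Step 1: a mistake bound for the landmarks.* If $j<t$, then $z_t\in C_j$, so $c(z_t,z_j)=a_j$. For each color $a$, the landmarks $(z_t:t\le T,\ a_t=a)$ therefore form a monochromatic sequence.

Predict each value of $f$ along this sequence by the median of the preceding values. We claim that at most $4s+1$ predictions are off by $\epsilon$ or more. This is clear if there are at most $2s+1$ values.

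Otherwise, let $I$ be the interval given by the Fact. The lower median of any $2s+1$ or more of the values has at least $s+1$ values on each side, counting itself, so it lies in $I$. After the first $2s+1$ predictions, an error of size $\epsilon$ can thus occur only at one of the at most $2s$ values outside $I$. This proves the claim. Summing over colors gives
$$\sum_{t=1}^T\mathbf 1\big\{|f(z_t)-M_{t-1}(a_t)|\ge\epsilon\big\}\le q(4s+1). \tag{4}$$

*Step 2: exchanging the landmark and the test point.* Given $\mathcal G_{t-1}$, the points $x$ and $z_t$ are i.i.d. Since $a_t=c(x,z_t)$ is symmetric in them, the pairs $(f(z_t),a_t)$ and $(f(x),a_t)$ have the same conditional law. Taking expectations in (4) yields
$$\sum_{t=1}^T\Pr\big[|f(x)-M_{t-1}(a_t)|\ge\epsilon\big]\le q(4s+1).$$
Choose a deterministic $t$ with the smallest summand, and let $F=M_{t-1}(a_t)$. This proves the first assertion.

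For the second, $F$ is $\mathcal G_T$-measurable and $m(C_T)=\mathbb E[f(x)\mid\mathcal G_T]$. Hence
$$\mathbb E(f(x)-m(C_T))^2\le\mathbb E(f(x)-F)^2\le\epsilon^2+\frac{q(4s+1)}T. \qquad∎$$

### A.3 Proof of Theorem 2

A monochromatic sequence is $\eta$-equilateral for $\tilde d$, hence $3\eta$-equilateral for $d$. So Lemma 1 applies.

For any $\omega=(z_1,\dots,z_T)$ and $a\in[q]^T$, define cells $C_t=C_t(\omega,a)$ by the second formula in (2). Let
$$J(\omega,a)=\prod_{t=1}^T\frac{\mathbf 1\{z_t\in C_{t-1}\}}{\mu(C_{t-1})},$$
with $J=0$ if a denominator vanishes. Below, $\mathbb E_\omega$ refers to $\omega\sim\mu^T$. Integrating over $z_T,\dots,z_1$ in that order gives $\mathbb E_\omega J(\omega,a)\le1$ for every $a$.

Write $a(x,\omega)=(c(x,z_t))_{t\le T}$. In the descent (2), the pair $(x,\omega)$ has density $J(\omega,a(x,\omega))$ with respect to $\mu^{T+1}$.

Put $\theta=q^{-2T}$, and define
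$$w(\omega,a)=J(\omega,a)\,m(C_T)\,\mathbf 1\{\mu(C_T)\ge\theta\},\qquad g=\mathbb E_\omega\sum_aw(\omega,a)\phi_{\omega,a}.$$
The cells are nested, so $J\le\theta^{-T}$ wherever $w\ne0$. Therefore
$$\|g\|_{\mathcal H}^2\le\mathbb E_\omega\sum_aw(\omega,a)^2\le\theta^{-T}q^T\le B^2. \tag{5}$$

By the density formula, $g(x)$ is the conditional expectation given $x$ of $m(C_T)\mathbf 1\{\mu(C_T)\ge\theta\}$ in the descent. The discarded event has probability
$$\mathbb E_\omega\sum_aJ(\omega,a)\,\mu(C_T)\,\mathbf 1\{\mu(C_T)<\theta\}\le q^T\theta\le\frac1T .$$
Jensen's inequality and Lemma 1 now give the bound on $\|f-g\|^2_{L_2(\mu)}$.

For the algorithm, consider the vector $v_{r,a}=R^{-1/2}w(\omega_r,a)$. By (5), $\mathbb E\|v\|^2\le B^2$. Moreover,
$$\langle v,\hat\phi(x)\rangle=\frac1R\sum_rw(\omega_r,a(x,\omega_r))$$
has mean $g(x)$ and variance at most $B^2/R$. Thus
$$\mathbb E\|\langle v,\hat\phi\rangle-f\|^2_{L_2(\mu)}\le\|f-g\|^2_{L_2(\mu)}+B^2/R .$$

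Condition on the tuples, and let $\mathcal L(v)=\mathbb E(\langle v,\hat\phi(x)\rangle-y)^2$. We use [16, Corollary 13.10]. For a convex, nonnegative, $\beta$-smooth loss and a penalty $\lambda\|v\|^2$ with $\lambda\ge2\beta/n$, it states that
$$\mathbb E\,\mathcal L(\hat v)\le\Big(1+\frac{48\beta}{\lambda n}\Big)\min_{v'}\big\{\mathcal L(v')+\lambda\|v'\|^2\big\}.$$
Here $\beta=2$ and $\lambda=n^{-1/2}$, and the minimum is at most $\mathcal L(0)\le1$. Hence
$$\mathbb E\,\mathcal L(\hat v)\le\mathcal L(v)+\frac{\|v\|^2+96}{\sqrt n}.$$
Subtract $\mathbb E(y-f(x))^2$ and average over the tuples. ∎

### A.4 Proof of Theorem 1

*1 ⇒ 2.* Given $\epsilon$, take $\eta$ and $n\geq1$ from Definition 1 for some $\delta<\epsilon^2/8$. Proposition 1 with $h=2n$ shows that $s(f;\eta,\epsilon)<2n$ throughout $\mathcal P$.

*2 ⇒ 3.* Given $\delta$, choose $\epsilon^2=\delta/4$. The split number is monotone in $\eta$, so we can choose $\eta\le1$ with $\sup_{\mathcal P}s(f;3\eta,\epsilon)<\infty$. Then choose $T$, and finally $R$ and $n$, so that each remaining term in Theorem 2 is at most $\delta/4$.

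*3 ⇒ 1.* Algorithm 1 is a distance-based learner with $n+RT$ samples. ∎

### A.5 Proof of Theorem 3

Write $D=\mathrm{Ram}_q(2h)-1$, so $D\ge3$.

*Upper bound in (a).* The learner randomly permutes the indices $0,\dots,n$. From the permuted matrix it computes the set $H$ of binary labelings that agree on repeated points and split no equilateral $2h$-tuple into equal halves. The true labeling lies in $H$.

A set shattered by $H$ consists of distinct points and contains no equilateral $2h$-subset. So $H$ has VC dimension at most $D$.

By [17], every class of VC dimension at most $D$ on a finite set has a *one-inclusion* rule, which predicts one hidden label from all the others. For each labeling in the class, this rule errs for at most $D$ choices of the hidden index. Fix such a rule as a function of $H$. After the permutation, the test index is uniform and independent of the permuted data. The error is therefore at most $D/(n+1)$.

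*Lower bound in (a).* Color the pairs of a $D$-element set with no monochromatic $2h$-subset, and use the $q$ distance values as colors. Every binary target on this space belongs to $\mathcal P_{q,h}$. Choose the target uniformly at random.

Give mass $\pi=1/\max\{n,D\}$ to each of $D-1$ points, and the remaining mass to the last point. The label of an unseen point is independent of the learner's input. The average error is thus at least
$$\tfrac12(D-1)\pi(1-\pi)^n\ge\tfrac18(D-1)\pi\ge\tfrac1{16}\min\{1,(D+1)/n\}.$$

*Part (b).* Use the distances themselves as $q+1$ colors, including zero, and take $T=32(q+1)h$. For any weighting of the sample, grow the tree described after (2) to depth $T$. Label each leaf by its weighted majority, and label empty cells $0$.

Lemma 1, with $\epsilon=1$ and $s=h-1$, bounds the expected weighted error by $1/8$. With probability at least $1/2$ the error is at most $1/4$, so repeated trials provide a weak learner. Each tree has at most $nT+1$ nonempty nodes and can be built in polynomial time.

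Boosting such a weak learner produces an unweighted majority of $O(\log n)$ trees that fits the sample exactly [18]. This classifier is determined by $M=O((q+1)^T\log n)$ sample points and $O(M)$ additional bits. The sample compression bound [16, Chapter 30], with a union bound over these bits, gives expected error $O(M\log n/n)$. ∎

### A.6 Proof of Proposition 2

Take $N$ points of each type $(i,b)\in\mathbb Z_3\times\{0,1\}$, with label $b$. Between distinct points of types $(i,b)$ and $(i',b')$, set the distance to $\frac12+\frac c4$, where $c\in\{0,1,2\}$ and
$$c\equiv i+i'+\mathbf 1\{b\ne b'\}\pmod 3 .$$
All these distances lie in $[1/2,1]$, so this is a metric.

A $1/5$-equilateral sequence containing both labels has distinct entries and a single value of $c$. Suppose it had four points of each label. Two points of label $0$ would share an index $i$, and two points of label $1$ would share an index $i'$. Then $2i\equiv2i'\equiv i+i'+1\pmod3$, which is impossible. Hence $s(f;1/5,1)\le3$.

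Away from its $R$ landmarks, an additive score depends only on the type. Call it $G(i,b)$. For every landmark and each fixed $b$, the value $c$ runs through $\{0,1,2\}$ as $i$ varies. So $\sum_iG(i,0)=\sum_iG(i,1)$, and no threshold classifies all six types correctly. At least $N-R$ points are misclassified. ∎

### A.7 Proof of Theorem 4

Suppose the displayed condition fails for some $\epsilon$. Whenever $d(\cdot,\omega)$ splits a sequence with gap $\epsilon$, the target $(1+e^{-\gamma d(\cdot,\omega)})/2$ splits it with gap at least $\gamma e^{-\gamma}\epsilon/2$. By Theorem 1, synthetic landmarks are not redundant. For the last assertion, take such a sequence with $h=50n$, threshold $d(\cdot,\omega)$ between its halves, and apply Proposition 1.

Conversely, suppose the condition holds, and fix $\epsilon$. Choose $\eta$ and $s$ such that $s(d(\cdot,\omega);\eta,\epsilon/\gamma)\le s$ for all spaces and landmarks. Let $(1+F)/2$ split an $\eta$-equilateral sequence $(u_i,v_i)_{i\le h}$ with gap $\epsilon$, where $h>s$. Since $\int|w|\,dp\le1$, the Fact gives
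$$2\epsilon\le\frac1h\sum_i\big(F(v_i)-F(u_i)\big)\le\gamma\sup_\omega\frac1h\sum_i|d(v_i,\omega)-d(u_i,\omega)|\le\epsilon+\frac{2\gamma s}h .$$
All split numbers of these targets are therefore at most $\max\{s,2\gamma s/\epsilon\}$. Theorem 1 gives redundancy. ∎

### A.8 Proof of Theorem 5

Negative type passes from $\Delta$ to $d_L$. In view of Theorem 4, it suffices to prove (a) and (b).

*Part (a).* By Schoenberg's theorem [15], $K=e^{-\gamma d}$ is positive definite, and $K(x,x)=1$. Every $F$ in (3) has norm at most $\int|w|\,dp\le1$ in the RKHS of $K$.

Suppose $(1+F)/2$ splits an $\eta$-equilateral sequence with gap $\epsilon$. The off-diagonal values of $K$ on this sequence differ by at most $\gamma\eta$. Hence
$$4\epsilon^2\le\Big\|\frac1h\sum_i\big(K(v_i,\cdot)-K(u_i,\cdot)\big)\Big\|_K^2\le\frac2h+2\gamma\eta .$$
For $\eta=\epsilon^2/\gamma$ this gives $h\le\epsilon^{-2}$, and Theorem 1 gives redundancy.

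The rate follows from the standard argument of [19]. Set $g_1=0$ and
$$g_{i+1}=g_i+\big(F(x_i)-g_i(x_i)\big)K(x_i,\cdot).$$
Expanding the norm gives
$$\|F-g_{i+1}\|_K^2=\|F-g_i\|_K^2-\big(F(x_i)-g_i(x_i)\big)^2 .$$
The squared errors therefore sum to at most $1$. Since $g_i$ is independent of $x_i$, convexity shows that $\frac1n\sum_{i\le n}g_i$ has expected squared error at most $1/n$.

*Part (b).* Write $\Delta(\alpha,\beta)$ for the mean dissimilarity between independent draws from $\alpha$ and $\beta$. Since negative type fails, there are finitely supported distributions $\alpha,\beta$ with
$$Q=\Delta(\alpha,\alpha)+\Delta(\beta,\beta)-2\Delta(\alpha,\beta)\in(0,2].$$
Choose $a,b\in\mathcal V$ with $\Delta(a,b)>0$. Define $\lambda\in(0,1/2)$ and $\epsilon_0$ by
$$\lambda Q=(1-2\lambda)\Delta(a,b)=2\epsilon_0 .$$

Divide the coordinates into two blocks of length $\ell=\lfloor\lambda L\rfloor$ and a third block containing the rest. Generate sequences with independent coordinates as follows.

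| | Block 1 | Block 2 | Block 3 |
|---|---|---|---|
| Class 0 | drawn from $\alpha$ | drawn from $\beta$ | equal to $a$ |
| Class 1 | drawn from $\beta$ | drawn from $\alpha$ | equal to $b$ |

The two classes have the same mean within-class distance. It differs from the mean between-class distance by
$$\Big|\frac\ell LQ-\Big(1-\frac{2\ell}L\Big)\Delta(a,b)\Big|\le\frac4L\le\frac\eta2 .$$
The mean distance to $\omega=(a,\dots,a)$ is larger for class 1 than for class 0, by $(1-2\ell/L)\Delta(a,b)\ge2\epsilon_0$.

Draw $h=\lfloor e^{\eta^2L/16}/3\rfloor$ sequences independently from each class. There are at most $3h^2$ pairwise distances and distances to $\omega$. By Hoeffding's inequality, each differs from its mean by more than $\eta/4$ with probability at most $2e^{-\eta^2L/8}$. The union bound is at most $2/3$, so some outcome has no such deviation.

In that outcome the $2h$ sequences are $\eta$-equilateral. The distance to $\omega$ separates the two classes with gap at least $2\epsilon_0-\eta/2\ge\epsilon_0$. ∎
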